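# Variance estimation in particle filters without the genealogy: a sharp minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online estimators of the asymptotic variance of a particle filter, such as the ALVar estimator of Mastrototaro and Olsson, store and update several generations of ancestor indices. We determine the accuracy that remains attainable when all of these are discarded. We consider bootstrap filters with $N$ particles and sorted multinomial resampling, a bounded test function, and models with geometric forgetting and weights bounded above and below. Among estimators that see only the current list of weights and function values, the minimax mean-squared error at any time $n\ge\log N$ is of order $(\log N)^2/N$. The upper bound holds uniformly in time and is attained by an explicit window estimator. The lower bound holds already for two-state models, on which a lag-based estimator has error $O(\log N/N)$. Thus the genealogy is needed for the best accuracy, but the parametric rate can be reached without it up to a squared logarithm.

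## 1. Introduction

This paper asks how much of the past must be remembered in order to assess the error of a particle filter. By the central limit theorem [5, 6], this error is governed by an asymptotic variance, which is a sum of contributions from all earlier time steps and is rarely available in closed form.

Chan and Lai [4] showed that the variance can be estimated from one run by grouping the particles according to their time-zero ancestors. Refinements and extensions appear in [7, 8, 11]. Since these groups eventually merge, Olsson and Douc [14] used instead the ancestors $\lambda$ generations back, and showed that the asymptotic bias decays geometrically in $\lambda$. The ALVar estimator of Mastrototaro and Olsson [12] selects the lag adaptively, at a cost of order $\lambda N$ in memory and in operations per step. A heuristic in [12, Section 3.2.2] puts the mean-squared error (MSE) at $c\lambda/N+c'\rho^{2\lambda}$, which suggests a lag of order $\log N$ and an MSE of order $\log N/N$. Backward sampling [9] avoids the lag, but needs transition densities and has at least quadratic cost.

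We study the extreme improvement of these memory requirements, in which no past generation is kept. This is conceivable because sorted resampling places relatives next to each other in the particle array. Weigel, Barash, Shchur and Janke [17] exploited this in population annealing, where they applied batch means to the ordered population and supported the method by heuristics and simulations. The idea of reading the variance from the order of the array is theirs. We know of no earlier work identifying the best accuracy of such methods.

For geometrically forgetting models (Assumption 1) and bounded test functions, we prove the following.

- At times $n\ge\log N$, every estimator that sees only the current weights and function values has worst-case MSE at least $c(\log N)^2/N$ (Theorem 3.1).
- An explicit estimator of this kind has MSE at most $C(\log N)^2/N$ at all times (Theorem 3.2).
- On the two-state models used for the lower bound, the estimator of [14] with a logarithmic lag has MSE $O(\log N/N)$ (Proposition 3.4). Hence the second logarithm is caused by the missing genealogy.

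The exponent 2 may be unexpected. About $L=\log N$ generations contribute to the variance, and a surviving family of that age has about $L$ members, which suggests the rate $L/N$. However, contributions from different generations can nearly cancel in the correlations along the array. The extent of this cancellation is set by Markov's inequality, by which a bounded polynomial of degree $L$ can vary on the scale $L^{-2}$ near the end of an interval.

Section 2 describes the setting and Section 3 contains the results. Appendices A and B prove the lower and the upper bound.

## 2. Preliminaries

### 2.1 Notation

We write $\mu f=\int f\,d\mu$, $\|f\|$ for the supremum norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The positive constants $c,C$ may change from line to line. They depend at most on the parameters $\kappa,\rho$ of Assumption 1.

### 2.2 Model setup

A Feynman–Kac model consists of an initial law $\eta_0$, Markov kernels $M_m$, and bounded positive potentials $g_m$. Its filters and predictors are $\phi_mf=\eta_m(g_mf)/\eta_mg_m$ and $\eta_{m+1}=\phi_mM_m$. Rescaling a potential affects neither these laws nor the algorithms, so we assume $\eta_mg_m=1$. Put
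$$Q_mf=g_mM_mf,\qquad Q_{m,k}=Q_m\cdots Q_{k-1},$$
so that $\eta_mQ_{m,k}=\eta_k$. A function $f$ of the time-$k$ state is *centred* if $\eta_kf=0$.

**Assumption 1.** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, for all $m\le k$ and all bounded centred $f$,
$$\kappa^{-1}\le Q_{m,k}1\le\kappa,\qquad \|Q_{m,k}f\|\le\kappa\rho^{k-m}\|f\|.$$

The assumption implies $\kappa^{-1}\le g_m\le\kappa$. It holds under the usual strong mixing conditions, namely $\epsilon\mu_m\le M_m(x,\cdot)\le\epsilon^{-1}\mu_m$ for some probability measures $\mu_m$, together with a uniform bound on $\sup g_m/\inf g_m$ [5, Chapter 4].

**Example 1 (two-state models).** Let the state space be $\{-1,1\}$, let $\eta_0$ be uniform, and let $g_m\equiv1$. Let $M_m(x,\{x\})=(1+r_m)/2$ with $0\le r_m\le\rho$, and take the test function $h(x)=x$. We denote this class by $\mathcal B_\rho$. Its members satisfy Assumption 1 with $\kappa=1$.

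### 2.3 Sequential Monte Carlo methods

The array $\xi_0=(\xi_0^i)_{i=1}^N$ is drawn from $\eta_0^{\otimes N}$. Given $\xi_m$, put $\omega_m^i=g_m(\xi_m^i)$ and $\Omega_m=\sum_i\omega_m^i$, and proceed as follows.

**Algorithm 1 (bootstrap filter with sorted multinomial resampling).**

1. Draw the order statistics $U_{(1)}<\dots<U_{(N)}$ of $N$ independent uniform variables on $[0,1]$.
2. Set $I_{m+1}^i=\min\{j:\omega_m^1+\dots+\omega_m^j\ge\Omega_mU_{(i)}\}$.
3. Draw independently $\xi_{m+1}^i\sim M_m(\xi_m^{I_{m+1}^i},\cdot)$.

This is the standard linear-time implementation of multinomial resampling. It differs from the unsorted version only in the labelling of the particles.

Let $\eta_n^Nf=N^{-1}\sum_if(\xi_n^i)$ and $\phi_n^Nh=\eta_n^N(g_nh)/\eta_n^Ng_n$. Throughout, $\|h\|\le1$. The asymptotic variance of $\sqrt N(\phi_n^Nh-\phi_nh)$ is
$$\sigma_n^2=\sum_{m=0}^n\eta_m\big((Q_{m,n}F)^2\big),\qquad F=g_n(h-\phi_nh).\tag{2.1}$$
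In Example 1 this becomes
$$\sigma_n^2=\sum_{d=0}^nv_d,\qquad v_0=1,\quad v_d=(r_{n-1}\cdots r_{n-d})^2.\tag{2.2}$$

Under Assumption 1 we have the standard bound
$$\sup_n\|\eta_n^Nf-\eta_nf\|_8\le C\|f\|/\sqrt N.\tag{2.3}$$
To see this, centre $f$ and telescope the ratios $\eta_m^NQ_{m,n}f/\eta_m^NQ_{m,n}1$ over $m$. By the Marcinkiewicz–Zygmund inequality, applied conditionally on the previous generation, the $m$th increment has norm at most $C\rho^{n-m}\|f\|/\sqrt N$.

### 2.4 Estimation of the asymptotic variance

Define the residuals
$$Z_n^i=N\frac{\omega_n^i}{\Omega_n}\{h(\xi_n^i)-\phi_n^Nh\}.$$
Write $i\sim_\lambda j$ if particles $i$ and $j$ at time $n$ have the same ancestor at time $(n-\lambda)\vee0$. The estimator of [14] is
$$\hat\sigma^2_{n,\lambda}=\frac1N\sum_{i,j}\mathbf 1\{i\sim_\lambda j\}Z_n^iZ_n^j,\tag{2.4}$$
and ALVar is (2.4) with a data-driven lag.

**Definition 2.1.** A *memoryless estimator* is a measurable, possibly randomised, function of $N$, $n$, and the ordered list $(\omega_n^i/\Omega_n,\,h(\xi_n^i))_{i=1}^N$.

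Like (2.4), such an estimator has no access to the kernels. In Example 1 it sees the whole array $\xi_n$.

## 3. Main results

### 3.1 The window estimator

We replace the indicator in (2.4) by a fixed function of $i-j$. For an integer $\lambda\ge1$, let $V_1,\dots,V_{\lambda+2}$ be independent and uniform on $[-1,1]$, and define
$$K_\lambda(x)=\mathbb P\big(|x+\lambda^2(V_1+V_2)+\lambda(V_3+\dots+V_{\lambda+2})|\le4\lambda^2\big).$$
This function equals one on $[-\lambda^2,\lambda^2]$ and vanishes outside $[-7\lambda^2,7\lambda^2]$. It is a flat-top window, of the kind used in spectral estimation [15]. Our estimator is
$$\tilde\sigma^2_{n,\lambda}=\frac1N\sum_{i,j}K_\lambda(i-j)Z_n^iZ_n^j.\tag{3.1}$$

It is memoryless and needs to be evaluated only at times when an estimate is wanted. Once the window is tabulated, blockwise fast convolution evaluates it in $O(N\log(1+\lambda))$ operations with $O(\lambda^2)$ workspace. A negative value may be replaced by zero, which can only reduce the error.

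### 3.2 Theoretical results

**Theorem 3.1 (lower bound).** For every $\rho\in(0,1)$ there is $c>0$ such that, for all sufficiently large $N$, all $n\ge\log N$, and every memoryless estimator $S$,
$$\sup_{\mathcal B_\rho}\ \mathbb P\Big(|S-\sigma_n^2|\ge c\,\frac{\log N}{\sqrt N}\Big)\ge\frac14.$$

**Theorem 3.2 (upper bound).** Let Assumption 1 hold and let $\|h\|\le1$. For all integers $1\le\lambda\le N^{1/6}$,
$$\sup_{n\ge0}\ \mathbb E\big[(\tilde\sigma_{n,\lambda}^2-\sigma_n^2)^2\big]\le C\Big(\frac{\lambda^2}N+e^{-c\lambda}\Big).$$

The proofs are given in Appendices A and B. Taking $\lambda$ to be a large multiple of $\log N$ gives the minimax rate.

**Corollary 3.3.** Fix $\kappa\ge1$ and $\rho\in(0,1)$. For all sufficiently large $N$ and all $n\ge\log N$,
$$c\,\frac{(\log N)^2}N\le\inf_S\ \sup\ \mathbb E\big[(S-\sigma_n^2)^2\big]\le C\,\frac{(\log N)^2}N.$$
The infimum is over memoryless estimators. The supremum is over models satisfying Assumption 1 and test functions with $\|h\|\le1$.

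The required multiple of $\log N$ depends on $(\kappa,\rho)$. The choice $\lambda=\lceil\log N\log\log N\rceil$ needs no calibration and loses at most a factor of order $(\log\log N)^2$ for large $N$.

Theorem 3.1 also covers unsorted multinomial resampling, whose output is distributed as a uniformly random permutation of $\xi_n$. It makes no claim about other resampling schemes, or about estimators that retain some other summary of the past.

### 3.3 Comparison with the lag-based estimator

On the class $\mathcal B_\rho$, ancestor indices allow the bound of Theorem 3.1 to be beaten.

**Proposition 3.4.** For every model in $\mathcal B_\rho$, every $n$, and $1\le\lambda\le N$,
$$\mathbb E\big[(\hat\sigma^2_{n,\lambda}-\sigma_n^2)^2\big]\le C(\lambda/N+\rho^{2\lambda}).$$
In particular, a suitable lag of order $\log N$ gives MSE $O(\log N/N)$.

*Proof.* Draw up to eight particles at time $n$, independently and uniformly, and trace their lineages backwards. The initial draw counts as depth zero. Up to relabelling, distinct lineages choose independent uniform parents. Their number therefore drops by $j$ in one step with conditional probability at most $CN^{-j}$. A union bound gives
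$$\mathbb P(\text{the $i$th loss of a lineage occurs by depth }d_i,\ 1\le i\le j)\le C\prod_{i=1}^j\frac{d_i+1}N.\tag{3.2}$$

Let $Y_a$ be the state of the $a$th draw. Let $H_{ab}$ be the depth at which lineages $a$ and $b$ meet, with $H_{ab}=\infty$ if they never do, and put $v_\infty=0$. Given the genealogy and the drawn indices, $Y_aY_b$ has mean $v_{H_{ab}}$. Likewise, $Y_1Y_2Y_3Y_4$ has mean $v_{H_{ab}}v_{H_{a'b'}}$, where $\{a,b\}$ is a first pair to meet and $\{a',b'\}$ is the other pair.

Put $U=N^{-1}\sum_{i\sim_\lambda j}\xi_n^i\xi_n^j$. Then
$$\mathbb EU=\sum_{d\le\lambda\wedge n}(1-1/N)^dv_d\ge\sigma_n^2-C(N^{-1}+\rho^{2\lambda}),$$
$$\mathbb EU^2\le N^2\,\mathbb E[v_{H_{12}}v_{H_{34}}]+2N^2\,\mathbb E[v_{H_{13}}v_{H_{24}};H_{12}\le\lambda].$$

The event $\{H_{12}=d,H_{34}=e\}$ requires two coincidences of probability $1/N$ each, unless $d=e$ and the two pairs already occupy the same two lineages. By (3.2), its probability is at most $N^{-2}+C(d+1)^3N^{-3}$.

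The event $\{H_{13}=d,H_{24}=e,H_{12}\le\lambda\}$ requires two losses by depth $d\vee e$ and a third by depth $d\vee e\vee\lambda$. Its probability is at most $C\lambda(d+e+1)^3N^{-3}$.

Since $v_d\le\rho^{2d}$, we get $\mathbb EU^2\le\sigma_n^4+C\lambda/N$. Hence $U$ satisfies the asserted bound.

It remains to account for the centring. By the triangle inequality for the vector of family sums, $|\hat\sigma_{n,\lambda}-\sqrt U|\le E$, where
$$E^2=(\eta_n^Nh)^2A,\qquad A=N^{-1}\#\{(i,j):i\sim_\lambda j\}.$$
Applying (3.2) to four pairs gives $\|A\|_4\le C\lambda$, so $\|E^2\|_2\le C\lambda/N$ by (2.3). Therefore
$$\|\hat\sigma^2_{n,\lambda}-U\|_2^2\le C\big(\|U\|_2\|E^2\|_2+\|E^2\|_2^2\big)\le C\lambda/N.\qquad\square$$

## Appendix A. Proof of Theorem 3.1

We use the two-point method [16, Chapter 2]. Section A.1 computes the probability that two positions in the array are related. Section A.2 constructs a perturbation that changes the variance but hardly changes the correlations. Section A.3 compares the two resulting laws.

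### A.1 Kinship along the array

Let $(Z_d)$ be a Galton–Watson process with $Z_0=1$ and Poisson(1) offspring. Ordered genealogies of such processes are studied in [10], but we need only elementary facts about
$$p_d(x)=\mathbb E(Z_d-x)_+,\qquad x\ge0.$$
This function takes values in $[0,1]$, is 1-Lipschitz, is linear between integers, and satisfies $p_d(0)=1$. Let $\Gamma_k$ be the $k$th point of a unit-rate Poisson process. Counting the points in $(\Gamma_k,z]$ shows that $\mathbb E(z-\Gamma_k)_+=\mathbb E(\mathrm{Poisson}(z)-k)_+$. Since also $\mathbb EZ_d(Z_d-1)=d$ and $\mathbb EZ_d^3\le Cd^2$, we have, for integers $d,k,K\ge1$,
$$p_d(k)=\mathbb Ep_{d-1}(\Gamma_k),\qquad\sum_{k\ge1}p_d(k)=\frac d2,\qquad\sum_{k>K}p_d(k)\le\frac{Cd^2}K.\tag{A.1}$$

**Lemma A.1.** Let $B$ be large and $D\le B^{1/3}$. Consider a population with $N_d$ individuals at depth $d$, where $|N_d-B|\le B^{2/3}$ for $0\le d\le D$. Independently for each $d\ge1$, let the parents of the individuals at depth $d-1$ be a sorted i.i.d. uniform sample from $\{1,\dots,N_d\}$. Let $P_d(i,j)$ be the probability that individuals $i,j$ at depth zero have the same ancestor at depth $d$. Then
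$$\sum_{i<j}|P_d(i,j)-p_d(j-i)|\le Cd^3B^{9/10}.$$

*Proof.* Let $e_d$ be the largest value of the left side over all admissible population sizes, so that $e_0=0$. Let $I_i$ be the parent of $i$, and put $\pi(i,j)=\mathbb Ep_{d-1}(I_j-I_i)$.

For $a<a'$, the expected number of pairs $i<j$ with $(I_i,I_j)=(a,a')$ is
$$\gamma=N_0(N_0-1)/N_1^2=1+O(B^{-1/3}),$$
and for $a=a'$ it is $\gamma/2$. Conditioning on the parents and using (A.1) gives
$$\sum_{i<j}|P_d(i,j)-\pi(i,j)|\le\gamma e_{d-1},\qquad\sum_{i<j}\pi(i,j)\le\frac{\gamma N_1d}2=\frac{Bd}2+O(dB^{2/3}).\tag{A.2}$$

First consider pairs with $k=j-i\le K:=\lfloor B^{1/10}\rfloor$. Write $I_i=\lceil N_1U_{(i)}\rceil$ and $W=U_{(j)}-U_{(i)}$. Almost surely,
$$I_j-I_i=\lfloor\{N_1U_{(i)}\}+N_1W\rfloor,$$
where braces denote the fractional part. The ratio $U_{(i)}/(1-W)$ is independent of $W$ and has law $\mathrm{Beta}(i,N_0+1-j)$. By Stirling's formula, given a value $W\le1/2$, the variable $N_1U_{(i)}$ has a unimodal density bounded by $C\ell^{-1/2}$, where $\ell=i\wedge(N_0+1-j)$. The density of its fractional part is therefore within $C\ell^{-1/2}$ of one.

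Now $\mathbb P(W>1/2)\le Ck/B$, and $p_{d-1}$ is linear between integers. Hence
$$\pi(i,j)=\mathbb Ep_{d-1}(N_1W)+O(\ell^{-1/2}+k/B).$$
Represent $W$ as $\Gamma_k/\Gamma_{N_0+1}$, which is independent of $\Gamma_{N_0+1}$. Then
$$\mathbb E|N_1W-\Gamma_k|=\mathbb EW\cdot\mathbb E|N_1-\Gamma_{N_0+1}|\le CkB^{-1/3}.$$
By (A.1) and the Lipschitz property,
$$\sum_{0<j-i\le K}|\pi(i,j)-p_d(j-i)|\le C(KB^{1/2}+K^2B^{2/3})\le CB^{9/10}.$$

By (A.1), the sum of $p_d(j-i)$ over these pairs is at least $Bd/2-Cd^2B^{9/10}$, and its sum over the remaining pairs is at most $Cd^2B^{9/10}$. The second bound in (A.2) then shows that the sum of $\pi$ over the remaining pairs is also at most $Cd^2B^{9/10}$. Thus
$$e_d\le(1+CB^{-1/3})e_{d-1}+Cd^2B^{9/10},$$
and the lemma follows. $\square$

### A.2 A nearly invisible perturbation

**Lemma A.2.** For every sufficiently large integer $L$ there are $D\le5L$ and real numbers $\delta_1,\dots,\delta_D$ such that
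$$\sum_d\delta_d=0,\qquad\sum_dd\,\delta_d=1,\qquad\sum_d|\delta_d|\le e^{CL},\qquad\sum_{k\ge1}\Big(\sum_d\delta_dp_d(k)\Big)^2\le\frac C{L^2}.$$

*Proof.* For $z=e^{\mathrm i\theta}$ with $0<|\theta|\le\pi$, put $w_d=1-\mathbb Ez^{Z_d}$. Then $w_{d+1}=1-e^{-w_d}$, and summing a finite geometric series gives
$$\sum_{k\ge1}p_d(k)z^{k-1}=\frac{w_0-w_d}{w_0^2}.\tag{A.3}$$
The coefficients $\delta_d$ may be exponentially large, so an approximation of $w_d$ would not suffice. We obtain an exact representation from the classical Fatou coordinate [13, §10], whose construction we recall.

*Step 1: turning the recursion into a translation.* The numbers $y_d=2/w_d$ form an orbit of
$$f(y)=\frac2{1-e^{-2/y}}=y+1+\frac1{3y}+O(|y|^{-2}).$$
For large $R$, we have $|f(y)-y-1|\le1/10$ on $\mathcal V=\{\operatorname{Re}y+|\operatorname{Im}y|>R\}$. So $\mathcal V$ is invariant, and the iterates satisfy $|f^d(y)|\ge c(|y|+d)$ there.

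The function $\varphi(y)=y-\frac13\log y$ satisfies $\varphi(f(y))=\varphi(y)+1+O(|y|^{-2})$. Therefore $\Phi=\lim_d(\varphi\circ f^d-d)$ is holomorphic on $\mathcal V$, with
$$\Phi\circ f=\Phi+1,\qquad\Phi(y)=y+O(\log|y|).$$

Let $\mathcal W=\{|\zeta|>R',\ |\arg\zeta|<2\pi/3\}$ with $R'$ large. For $\zeta\in\mathcal W$, the disc $|y-\zeta|\le|\zeta|/10$ lies in $\mathcal V$ and contains every solution of $\Phi(y)=\zeta$. By Rouché's theorem there is exactly one solution $y(\zeta)$, and it is simple. Thus $\Psi(\zeta)=2/y(\zeta)$ is holomorphic on $\mathcal W$, and
$$\Psi(\zeta)=2/\zeta+O(|\zeta|^{-3/2}).$$
The remainder is integrable on vertical lines. Laplace inversion on the line $\operatorname{Re}\zeta=2R'$ therefore gives
$$\Psi(\zeta)=\int_0^\infty e^{-\zeta t}\psi(t)\,dt\quad(\operatorname{Re}\zeta>2R'),\qquad|\psi(t)|\le Ce^{2R't}.\tag{A.4}$$

We have $w_d\ne0$ because $\mathbb P(Z_d=1)>0$, and $\operatorname{Re}y_d\ge1$ because $|1-w_d|\le1$. Moreover, $|w_d|\le2\mathbb P(Z_d>0)\to0$. So there is $d_0$ such that $y_{d_0}\in\mathcal V$ for all $\theta$. Since $w_{d_0}/\theta\to-\mathrm i$ as $\theta\to0$, compactness gives $|w_{d_0}|\asymp|\theta|$. Consequently $\zeta=\Phi(y_{d_0})$ satisfies
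$$|\zeta|\asymp|\theta|^{-1},\qquad\operatorname{Re}\zeta\ge-C\log|\zeta|,\tag{A.5}$$
and $w_{d_0+d}=\Psi(\zeta+d)$ whenever $\zeta+d\in\mathcal W$.

*Step 2: the coefficients.* With $T_L$ the Chebyshev polynomial, set
$$J(x)=\frac{1-T_L(x)}{L^2(1-x)},\qquad P(x)=(x-1)x^LJ(x)^3=\sum_{d=L}^{4L}a_dx^d.$$
Let $\delta_{d_0+d}=a_d$, let all other $\delta_d$ vanish, and take $D=d_0+4L$. The first two assertions follow from $P(1)=0$ and $P'(1)=1$. The third holds because the absolute values of the coefficients of $T_L$ sum to at most $3^L$.

Markov's inequality [1, Section 5.1] states that $\max|q'|\le(\deg q)^2\max|q|$ on $[-1,1]$ for every polynomial $q$. On this interval, therefore,
$$0\le J(x)\le\min\Big\{1,\frac2{L^2(1-x)}\Big\},\qquad|P(x)|\le\frac2{L^2}.$$
Applying the inequality repeatedly gives
$$\Big|\sum_da_dd^k\Big|=\Big|\Big(x\frac{d}{dx}\Big)^kP(1)\Big|\le\frac2{L^2}(16L^2)^k.\tag{A.6}$$

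*Step 3: bounding $G=\sum_d\delta_dw_d$.* Suppose first that $|\zeta|\ge320L^2$. By (A.5), the disc of radius $|\zeta|/10$ about $\zeta$ lies in $\mathcal W$ when $L$ is large. Expand $G=\sum_da_d\Psi(\zeta+d)$ in a Taylor series about $\zeta$. The constant term vanishes, so Cauchy's estimates and (A.6) give
$$|G|\le\frac C{|\zeta|L^2}\sum_{k\ge1}\Big(\frac{160L^2}{|\zeta|}\Big)^k\le\frac C{|\zeta|^2}.$$

If instead $|\zeta|<320L^2$, then (A.5) gives $\operatorname{Re}\zeta+L\ge2R'+1$ for large $L$. By (A.4),
$$|G|=\Big|\int_0^\infty e^{-\zeta t}P(e^{-t})\psi(t)\,dt\Big|\le C\int_0^1(1-x)J(x)^3\,dx\le\frac C{L^4}.$$

In both cases $|G/w_0^2|\le C\min\{1,L^{-4}\theta^{-2}\}$. By (A.3), $-G/w_0^2$ is the generating function of the sequence $\sum_d\delta_dp_d(k)$. Parseval's identity gives the last assertion. $\square$

### A.3 Comparison of two models

Let $L=\lfloor a\log N\rfloor$ and take $\delta$ from Lemma A.2. Choose $a=a(\rho)>0$ so small that
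$$\sum_d|\delta_d|\le N^{1/400},\qquad(3/\rho^2)^D\le N^{1/20},\qquad D\le\tfrac12\log N.$$
Put $\varepsilon=N^{-2/5}$ and $t=c_1L/\sqrt N$, with $c_1\in(0,1)$ to be chosen. For $\iota\in\{0,1\}$ define
$$v_d^\iota=\varepsilon(\rho^2/3)^{d-1}+\iota\,t\sum_{e\ge d}\delta_e\qquad(1\le d\le D),$$
with $v_0^\iota=1$ and $v_d^\iota=0$ for $d>D$.

For large $N$ the second term is at most half the first in absolute value. So $r_{n-d}=(v_d^\iota/v_{d-1}^\iota)^{1/2}$ for $1\le d\le D$, with all other $r_m$ equal to zero, defines two models in $\mathcal B_\rho$. In both, $r_{n-1}=\sqrt\varepsilon$ and the particles at time $n-D$ are independent and uniform. By (2.2), their asymptotic variances differ by $t\sum_dd\,\delta_d=t$.

*Splitting into blocks.* Let $B_0=\lceil N^{1/10}\rceil$. Partition the indices at time $n-D$ into intervals, called blocks, with lengths in $[B_0,2B_0)$. At each later time the descendants of a block form an interval. Let $\mathcal S$ record the lengths of all these intervals up to time $n$. Its law is the same in both models, because $g_m\equiv1$.

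Call $\mathcal S$ good if, for every block, these lengths stay within $B^{2/3}$ of the initial length $B$. Given a length $k$, the next one is $\mathrm{Bin}(N,k/N)$. Bernstein's inequality, applied to steps larger than $B^{2/3}/D$, gives
$$\mathbb P(\mathcal S\text{ is not good})\le2ND\exp(-cB_0^{1/3}/D^2)\to0.$$

Fix a good value of $\mathcal S$. The offspring counts at different times are independent multinomial vectors, and conditioning on $\mathcal S$ fixes their sums over specified intervals. The blocks are therefore conditionally independent, and each has the genealogy described in Lemma A.1.

*The divergence within one block.* Take a block of initial length $B$ and final length $N_0$. Let $X_i$ be the state of the parent of its $i$th final particle. With respect to the uniform law on $\{-1,1\}^{N_0}$, its final states have conditional density
$$q_\iota(y)=\mathbb E_\iota\Big[\prod_i(1+\sqrt\varepsilon X_iy_i)\Bigm|\mathcal S\Big]=\sum_A\varepsilon^{|A|/2}\,\mathbb E_\iota\Big[\prod_{i\in A}X_i\Bigm|\mathcal S\Big]\prod_{i\in A}y_i.$$
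Since $N_0\sqrt\varepsilon\to0$, we have $q_\iota\ge1/2$ for large $N$. Coefficients with $|A|$ odd vanish by symmetry, and the coefficient of $y_iy_j$ is $\sum_{d=1}^D(v_d^\iota-v_{d+1}^\iota)P_d(i,j)$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using Parseval's identity gives
$$\mathrm{KL}(q_1,q_0)\le2t^2\sum_{i<j}\Big(\sum_d\delta_dP_d(i,j)\Big)^2+8\sum_{k\ge4}(N_0\varepsilon)^k.$$
By Lemmas A.1 and A.2, and since $|P_d-p_d|\le1$, the sum over pairs is at most
$$CB\big(L^{-2}+N^{1/200}D^3B^{-1/10}\big)\le CB/L^2.$$
The sum over $k$ is $O(N^{-6/5})$.

*Conclusion.* Summing over blocks, the conditional divergence between the two laws of $\xi_n$ is at most $Ct^2N/L^2+o(1)=Cc_1^2+o(1)$. For small $c_1$ and large $N$, Pinsker's inequality shows that the unconditional laws are within total variation distance $1/2$. Every test between them then errs with probability at least $1/4$ under one of the models. Applying this to the test that selects the variance nearest to $S$ gives $\mathbb P(|S-\sigma_n^2|\ge t/2)\ge1/4$ in one of the models. $\square$

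## Appendix B. Proof of Theorem 3.2

We write the window as a mixture of exponentials. The quadratic form associated with one exponential belongs to a family of forms that is preserved by Poisson resampling, and we follow it backwards in time.

For an array $x=(x_1,\dots,x_k)$ and bounded complex functions $a,w$, define
$$T(a,w;x)=\sum_{i<j}a(x_i)a(x_j)\prod_{i<l<j}\{1-w(x_l)\}.$$
Fix $n$ and put $b=\lambda^2$, so that $b^3\le N$. Let $L=\lfloor c_0\lambda\rfloor$ for a small constant $c_0$. If $L=0$ the theorem is trivial, since $|\tilde\sigma^2_{n,\lambda}|\le Cb$ and $\sigma_n^2\le C$. So assume $L\ge1$. All time indices in Sections B.1 and B.2 lie in $[(n-2L)\vee0,\,n]$.

### B.1 A backward recursion

For complex $s$ with $0<|s|\le4/\lambda$, set
$$w_n=1-e^{-s},\qquad w_m=1-\exp(-Q_mw_{m+1}).$$
We have $w_m=Q_mw_{m+1}+O(\|w_{m+1}\|^2)$, and each $Q_{m,k}$ has norm at most $\kappa$. For small $c_0$, backward induction gives
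$$\|w_m-sQ_{m,n}1\|\le C(n-m+1)|s|^2\le|s|/(2\kappa).\tag{B.1}$$
In particular, $\|w_m\|\le2\kappa|s|$ and $|\eta_mw_m|\ge|s|/2$.

For a centred function $a$ at time $m+1$, define
$$\hat a=Q_ma\int_0^1e^{-tQ_mw_{m+1}}dt,\qquad\alpha=\frac{\eta_m\hat a}{\eta_mw_m},\qquad R_ma=\hat a-\alpha w_m,$$
$$D_ma=(Q_ma)^2\int_0^1(1-t)e^{-tQ_mw_{m+1}}dt+2\alpha R_ma+\alpha^2w_m.$$
Both $R_ma$ and $Q_ma$ are centred, and $\|\hat a-Q_ma\|\le C|s|\|a\|$. Hence
$$|\alpha|\le C\|a\|,\qquad\|R_ma-Q_ma\|\le C|s|\|a\|,\qquad\|D_ma\|\le C\|a\|^2.\tag{B.2}$$

Write $R_{m,k}=R_m\cdots R_{k-1}$, and note that
$$R_{m,k}=Q_{m,k}+\sum_{j=m}^{k-1}Q_{m,j}(R_j-Q_j)R_{j+1,k}.$$
For centred $a$, Assumption 1 and the discrete Gronwall inequality give
$$\|R_{m,k}a\|\le\kappa(\rho+C|s|)^{k-m}\|a\|\le\kappa\rho_1^{k-m}\|a\|,\qquad\rho_1=\tfrac{1+\rho}2.\tag{B.3}$$
The last step holds for small $c_0$, because $|s|\le4c_0$.

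### B.2 Fluctuations of the quadratic forms

In this section suppose also that $\operatorname{Re}s=1/b$, and put $\nu=b|s|\ge1$. Let $w_m^\circ$ be the functions obtained for $s=1/b$. Since $\operatorname{Re}w\ge1-|1-w|$, induction gives $|1-w_m|\le1-w_m^\circ$. By (B.1),
$$|1-w_m|\le1-\frac1{2\kappa b},\qquad\|w_m\|\le\frac{2\kappa\nu}b.\tag{B.4}$$
Write $T_m(a)=T(a,w_m;\xi_m)$, and define the one-step error
$$\mathcal E_m(a)=T_{m+1}(a)-T_m(R_ma)-N\eta_m(D_ma).$$

**Lemma B.1.** For $(n-L)\vee0\le m<n$ and centred $a$,
$$\|\mathcal E_m(a)\|_2\le C\nu^{3/2}\sqrt{bN}\,\|a\|^2.$$

*Proof.* By homogeneity, take $\|a\|=1$. We first prove a cruder bound for all $m\ge(n-2L)\vee0$, and then use it to obtain the stated one.

*Step 1: Poisson resampling.* Given $\xi_m$, generate an i.i.d. sequence of pairs, each consisting of a uniform variable and the particle it produces in steps 2–3 of Algorithm 1. Let $y^{(k)}$ list the first $k$ particles in the order of their uniform variables. We may take $\xi_{m+1}=y^{(N)}$.

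Given $\xi_m$, let $N'$ be an independent Poisson variable with mean $N\eta_m^Ng_m$. By (2.3), $\|N'-N\|_4\le C\sqrt N$. In $y^{(N')}$ the families of different parents are independent. The family of a parent $x$ can be represented as a Poisson process with intensity $dt\,Q_m(x,dy)$, ordered by $t\in[0,1]$.

By Mecke's formula, a family lying strictly between the two endpoints of a term of $T$ contributes an expected factor $1-w_m(x)$. A family containing one endpoint contributes $\hat a(x)$. A family containing both contributes the first term of $D_ma(x)$.

Now substitute $\hat a=R_ma+\alpha w_m$ into $T(\hat a,w_m;\xi_m)$. Use the telescoping identity
$$\sum_{j>i}w(x_j)\prod_{i<l<j}\{1-w(x_l)\}=1-\prod_{l>i}\{1-w(x_l)\}$$
and its mirror image. By (B.4), the moduli of the products on the right sum over $i$ to $O(b)$. We obtain
$$\mathbb E[T(a,w_{m+1};y^{(N')})\mid\xi_m]=T_m(R_ma)+N\eta_m^N(D_ma)+O(b).$$

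Put $t_k=\mathbb E[T(a,w_{m+1};y^{(k)})\mid\xi_m]$ and
$$\Delta_k=T(a,w_{m+1};y^{(k+1)})-T(a,w_{m+1};y^{(k)}).$$
The Efron–Stein inequality [2, Theorem 3.1] bounds the variance of a function of independent variables by the sum of the mean-squared changes caused by deleting each of them. Together with (2.3), it gives
$$\|\mathcal E_m(a)\|_2\le\sqrt N\|\Delta_{N-1}\|_2+\big\|t_N-\mathbb E[t_{N'}\mid\xi_m]\big\|_2+C(\sqrt N+b).\tag{B.5}$$

*Step 2: a crude bound.* For an array $x$, abbreviate $a_i=a(x_i)$ and $u_i=1-w_{m+1}(x_i)$, and let
$$A_p^-=\sum_{i<p}a_i\prod_{i<l<p}u_l,\qquad A_p^+=\sum_{j>p}a_j\prod_{p<l<j}u_l.$$
Deleting entry $p$ changes $T$ by $a_p(A_p^-+A_p^+)-(1-u_p)A_p^-A_p^+$, up to sign. By (B.4), $|A_p^\pm|\le Cb$, and the change has modulus at most
$$C\nu(|A_p^-|+|A_p^+|)\le C\nu b.\tag{B.6}$$
Thus $|\Delta_k|\le C\nu b$, and (B.5) gives $\|\mathcal E_m(a)\|_2\le C\nu b\sqrt N$.

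Let $f$ be centred at a time $k\ge(n-L)\vee0$. With $k'=(k-L)\vee0$ and $f_j=R_{j,k}f$,
$$T_k(f)=\sum_{j=k'}^{k-1}\big\{N\eta_j(D_jf_{j+1})+\mathcal E_j(f_{j+1})\big\}+T_{k'}(f_{k'}).\tag{B.7}$$
The last term satisfies
$$\|T_{k'}(f_{k'})\|_2\le C\big(Nb\rho_1^{2L}+\nu\sqrt{bN}\big)\|f\|^2.\tag{B.8}$$
If $k'=k-L$, this follows from (B.3) and (B.4). If $k'=0$, the entries of $\xi_0$ are independent and $f_0$ is centred. Then $T_0(f_0)$ has mean zero, and the terms of each corresponding $A_p^\pm$ are orthogonal, so that $\mathbb E|A_p^\pm|^2\le Cb\|f\|^2$. Efron–Stein and (B.6) give (B.8).

Insert the crude bound and (B.2)–(B.3) into (B.7). Since $b\rho_1^{2L}\le C$ and $b\le\sqrt N$,
$$\|T_k(f)\|_2\le C\nu N\|f\|^2.\tag{B.9}$$

*Step 3: the sharp bound.* Take squared moduli in $A_{p+1}^-=a_p+u_pA_p^-$ and sum over $p$, and do the same for $A^+$. For an array of length $k$, using $|(1-u_p)A_p^\pm|\le C\nu$, we get
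$$\sum_p(1-|u_p|^2)(|A_p^-|^2+|A_p^+|^2)\le C\nu k+2\operatorname{Re}\sum_p\bar a_p(A_p^-+A_p^+).$$
The last sum equals $2T(\operatorname{Re}a,w_{m+1};x)+2T(\operatorname{Im}a,w_{m+1};x)$. Let $W(x)$ be the sum of the moduli of these two terms. By (B.4),
$$\sum_p(|A_p^-|^2+|A_p^+|^2)\le Cb\{\nu k+W(x)\}.\tag{B.10}$$

For $m\ge(n-L)\vee0$, (B.9) gives $\|W(y^{(N)})\|_2\le C\nu N$. By (B.6),
$$W(y^{(k+1)})\le W(y^{(N)})+C\nu b|k+1-N|.$$
By exchangeability, the position of the newest particle in $y^{(k+1)}$ is uniform, given that array and $\xi_m$. For $|k+1-N|\le N/(2b)$, (B.6) and (B.10) therefore yield
$$\mathbb E[|\Delta_k|^2\mid\xi_m]\le\Theta^2:=C\nu^2b\Big(\nu+\frac{\mathbb E[W(y^{(N)})\mid\xi_m]}N\Big),\qquad\|\Theta\|_4\le C\nu^{3/2}\sqrt b.$$
This bounds the first term of (B.5).

Using $|\Delta_k|\le C\nu b$ for the other values of $k$, we have for every $k$
$$|t_{k+1}-t_k|\le\Theta+C\nu b^2|k+1-N|/N.$$
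The second term of (B.5) is thus at most
$$\|\Theta\|_4\|N'-N\|_4+C\nu b^2\|N'-N\|_4^2/N\le C\nu^{3/2}\sqrt{bN},$$
where we used $b^3\le N$. $\square$

### B.3 Completion of the proof

Let $f$ be real and centred at time $n$, with $\|f\|\le1$. Define
$$\chi(s)=\sum_{m=(n-L)\vee0}^{n-1}\eta_m\big(D_m(R_{m+1,n}f)\big).$$
By (B.2) and (B.3), $\chi$ is holomorphic and bounded by $C$ on $0<|s|<4/\lambda$, so it extends to $s=0$. Since $R_ma$ is centred and $\alpha$ is bounded, letting $s\to0$ gives
$$2\chi(0)=\sum_{m=(n-L)\vee0}^{n-1}\eta_m\big((Q_{m,n}f)^2\big).\tag{B.11}$$
For $\operatorname{Re}s=1/b$ and $|s|\le2/\lambda$, Lemma B.1 with (B.3), (B.7) and (B.8) gives
$$\big\|N^{-1}T(f,1-e^{-s};\xi_n)-\chi(s)\big\|_2\le C\big(\nu^{3/2}\lambda/\sqrt N+e^{-c\lambda}\big).\tag{B.12}$$

*From exponentials to the window.* Let $s=(1+\mathrm i\tau)/b$. Fourier inversion of $K_\lambda(x)e^{x/b}$ gives $K_\lambda(x)=\int_{\mathbb R}e^{-sx}\mu(\tau)\,d\tau$, where
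$$\mu(\tau)=\frac{\sinh4bs}{\pi bs}\Big(\frac{\sinh bs}{bs}\Big)^2\Big(\frac{\sinh\lambda s}{\lambda s}\Big)^\lambda,\qquad|\mu(\tau)|\le\frac C{\nu^3}\min\{1,(\lambda|s|)^{-\lambda}\}.\tag{B.13}$$
Since $K_\lambda=1$ near zero, $\int s^k\mu\,d\tau=\mathbf 1\{k=0\}$ for $0\le k<\lambda$.

The $k$th Taylor coefficient of $e^{-s}\chi(s)$ is at most $C(\lambda/4)^k$ in modulus. On $|s|\le2/\lambda$, the Taylor polynomial of degree $\lambda-1$ thus has error at most $C2^{-\lambda}$. By (B.13), the integral of its $k$th term against $\mu$ over $|s|>2/\lambda$ has modulus at most $C2^{-k-\lambda}$. Therefore
$$\int_{|s|\le2/\lambda}e^{-s}\chi(s)\mu(\tau)\,d\tau=\chi(0)+O(2^{-\lambda}).\tag{B.14}$$

Put $\Lambda(f,f')=N^{-1}\sum_{i,j}K_\lambda(i-j)f(\xi_n^i)f'(\xi_n^j)$. Then
$$\Lambda(f,f)=\eta_n^N(f^2)+\frac2N\int e^{-s}\,T(f,1-e^{-s};\xi_n)\,\mu(\tau)\,d\tau.$$
The region $|s|>2/\lambda$ contributes $O(b2^{-\lambda})$, because $|T|\le CNb$. On the remaining region we apply (B.12) and (B.14), noting that $\int\nu^{3/2}|\mu|\,d\tau\le C$. With (2.3), (B.11) and Assumption 1, this gives
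$$\Big\|\Lambda(f,f)-\sum_{m=0}^n\eta_m\big((Q_{m,n}f)^2\big)\Big\|_2\le C\beta,\qquad\beta:=\frac\lambda{\sqrt N}+e^{-c\lambda}.\tag{B.15}$$

*Empirical centring.* Let $E=\phi_n^Nh-\phi_nh$. Then $|E|\le2$ and $\|E\|_4\le C/\sqrt N$. With $F$ as in (2.1),
$$(\eta_n^Ng_n)^2\,\tilde\sigma^2_{n,\lambda}=\Lambda(F,F)-2E\,\Lambda(F,g_n-1)-2E\,\Lambda(F,1)+E^2\Lambda(g_n,g_n).$$
We bound the four terms in $L^2$.

1. The first is within $C\beta$ of $\sigma_n^2$, by (B.15).
2. By (B.15) and polarisation, $\Lambda(F,g_n-1)$ is within $C\beta$ of a constant of modulus at most $C$. So the second term has norm at most $C\beta$.
3. The sum $\sum_jK_\lambda(i-j)$ is $O(b)$ and takes the same value for all but $O(b)$ indices $i$. Hence $|\Lambda(F,1)|\le Cb|\eta_n^NF|+Cb^2/N$, which is bounded in $L^4$. The third term has norm at most $C/\sqrt N$.
4. The fourth has norm at most $Cb/N\le C\beta$.

Finally, $\eta_n^Ng_n\in[\kappa^{-1},\kappa]$ and $\|\eta_n^Ng_n-1\|_2\le C/\sqrt N$. Hence $\|\tilde\sigma^2_{n,\lambda}-\sigma_n^2\|_2\le C\beta$, with constants independent of $n$. $\square$
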